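\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\allowdisplaybreaks

\title{Locally Private Additive Quantile Regression:\\ Escaping the Curse of Dimensionality Takes\\ Logarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

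\begin{document}

\maketitle

\begin{abstract}
An additive function of $p$ covariates can be estimated at the univariate rate. This paper determines when that principle survives local differential privacy. We consider additive quantile regression with smoothness $s>0$, $p\ge2$ covariates, $n$ users and privacy level $\eps\le 1$, and write $N=n\eps^2$. With $O(\log N)$ rounds of interaction, the minimax risk is the univariate private rate $N^{-2s/(2s+2)}$. With any diverging number of rounds that is $o(\log N)$, it is $N^{-2s/(2s+p)+o(1)}$. With one round, it is $N^{-2s/(2s+1+p\max\{s,1\})}$ up to logarithms. Hence $\Theta(\log N)$ rounds are necessary and sufficient for the univariate rate whenever $p\ge3$. The lower bounds allow each user to be queried in every round, while our estimators ask each user for a single bit. In contrast, one round suffices for additive mean regression when $s>1/2$.
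\end{abstract}

\section{Introduction}
The minimax squared error for a regression function of $p$ variables with smoothness $s$ is $n^{-2s/(2s+p)}$ \citep{stone82}. For additive functions it improves to $n^{-2s/(2s+1)}$, which is the dimensionality reduction principle of \citet{stone85}. The principle extends to quantile regression \citep{horowitz05}, even with streaming data \citep{zhan26}. There the target is the conditional $\tau$-quantile $q$ of a response $Y$ given $X\in[0,1]^p$:
\[
\Pro(Y\le q(x)\mid X=x)=\tau,\qquad q(x)=q_1(x_1)+\dots+q_p(x_p).
\]
It minimizes the risk associated with the convex pinball loss $\rho_\tau(u)=u(\tau-\I(u\le0))$.

Under local differential privacy, users randomize their own records before sending anything to the server. This worsens the curse of dimensionality. With $N=n\eps^2$, the typical nonparametric rate becomes $N^{-2s/(2s+2p)}$ \citep{duchi18,berrett21,gyorfi22}, so structural assumptions matter even more. A second resource also appears: the number of rounds in which the server can adapt its requests to earlier answers. Rounds are slow in practice, and deployed systems use very few. We therefore ask:
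\begin{center}
\textbf{does additivity remove the curse of dimensionality under local privacy,\\ and how many rounds does this take?}
\end{center}

To our knowledge, neither part has been answered. \citet{smith17} asked how much interaction private convex learning needs. \citet{dagan20} proved an exponential lower bound for one round in high dimension. They left several rounds open, and noted that protocols which revisit users may require a different approach. Separations between numbers of rounds are known for pointer chasing \citep{joseph20}. In statistical estimation, interactive and non-interactive rates have been separated for the quadratic functional \citep{butucea23} and for vertical federated linear regression \citep{auddy26}. For a single quantile the known separation is logarithmic \citep{aamand25}, and \citet{liu26} study locally private quantile regression in an online setting. We show that for additive quantile regression the gap is polynomial, and that it persists for every sublogarithmic number of rounds.

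The difficulty comes from the pinball loss. Information about $q$ at accuracy $\delta$ may be confined to a layer of thickness $\delta$ around its graph. Until the server knows this layer, it must spread its requests over all $p$ dimensions. Such layers can be nested, so that each round uncovers only one of them.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Dimension-Free Rate:} A projected gradient method with $O(\log N)$ rounds attains $N^{-2s/(2s+2)}$. This is optimal up to a constant for any number of rounds.
\item \textbf{Round Complexity:} Every $R$-round protocol has risk at least $e^{-O(R)}N^{-2s/(2s+p)}$. The exponent is sharp: a private regularity lemma for tensors lets us approach it with a constant number of rounds. For $p\ge3$ the dimension-free rate therefore takes $\Theta(\log N)$ rounds.
\item \textbf{Non-Interactive Rate:} We find the one-round minimax rate up to logarithms for all $s$ and $p\ge 2$. We also show that additive mean regression needs no interaction when $s>1/2$.
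\end{itemize}

\section{Preliminaries and Assumptions}
\subsection{Function Spaces}
Fix $p\ge2$, $s>0$, $Q>0$ and $\tau\in(0,1)$, and let $\bar s=\max\{s,1\}$. The H\"older ball $\mathcal H(s,Q)$ consists of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $Q$, the last one being $(s-\lceil s\rceil+1)$-H\"older with constant $Q$. The additive class is
\[
\A=\Big\{x\mapsto\sum_{k=1}^pq_k(x_k):\ q_k\in\mathcal H(s,Q)\Big\}.
\]
Its members are bounded by $B=1+pQ$. For every integer $J\ge1$, it contains a $J^{-s}$-net in the supremum norm with at most $e^{CJ}$ elements \citep{kolmogorov59}. We write $\|\cdot\|_2$ for the Lebesgue $L_2$ norm, and $|\cdot|_1,|\cdot|_2$ for the usual norms of vectors.

Split $[0,1]$ into $J$ equal bins. Rescaled Legendre polynomials give an orthonormal basis $\{\psi_{J,j}\}$ of the piecewise polynomials of degree less than $s$. It has $\lceil s\rceil J$ elements, and $\sum_j|\psi_{J,j}|\le C\sqrt J$. Let $V_J$ be the span of all the functions $\psi_{J,j}(x_k)$, $k\le p$. The orthogonal projection onto $V_J$ is
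\begin{equation}\label{eq:proj}
\Pi_Jg=\sum_{k=1}^p\Pi_{J,k}\,g-(p-1)\int g,
\end{equation}
where $\Pi_{J,k}$ projects onto the span of $\{\psi_{J,j}(x_k)\}_j$. Since the basis is local, and by Taylor's theorem,
\begin{equation}\label{eq:approx}
\|\Pi_Jg\|_\infty\le C\|g\|_\infty,\qquad \|\Pi_Jq-q\|_\infty\le CJ^{-s}\quad(q\in\A).
\end{equation}

\subsection{Private Protocols}
User $i\le n$ holds $Z_i=(X_i,Y_i)$, and the records are i.i.d. All parties share public randomness independent of the data. Let $\pi_t$ be the transcript of the first $t$ rounds. In round $t$, user $i$ sends a message $m_{t,i}$ drawn from a density $\mathsf K_{t,i}(\cdot\mid Z_i,\pi_{t-1})$, independently of the other users given the data and $\pi_{t-1}$. The protocol is \emph{$\eps$-locally private} if, for every value of the public randomness, every transcript and all $i,t,z,z'$,
\begin{equation}\label{eq:ldp}
\prod_{u\le t}\mathsf K_{u,i}(m_{u,i}\mid z,\pi_{u-1})\le e^\eps\prod_{u\le t}\mathsf K_{u,i}(m_{u,i}\mid z',\pi_{u-1}).
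\end{equation}
This is the fully interactive model, in which only the transcript as a whole must be differentially private. Throughout, $0<\eps\le1$ and $N=n\eps^2\ge3$.

\subsection{Assumptions}
\begin{assumption}\label{ass:X}
$X$ has a density $p_X$ on $[0,1]^p$ with $C_1\le p_X\le C_2$, where $0<C_1\le1\le C_2$.
\end{assumption}

\begin{assumption}\label{ass:Y}
The conditional $\tau$-quantile $q$ belongs to $\A$. The conditional distribution function $F(\cdot\mid x)$ has a density that is at most $c_2$ on $\R$ and at least $c_1$ on $[q(x)-1,q(x)+1]$, where $0<c_1<\min\{c_2,\tau,1-\tau\}$.
\end{assumption}

These are the usual density bounds for quantile regression. Both densities are unknown, and neither needs to be smooth. The restrictions on the constants ensure that the model is not degenerate. The assumptions give curvature on bounded sets: if $|y-q(x)|\le b_0$ with $b_0\ge1$, then
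\begin{equation}\label{eq:curv}
p_X(x)\big(F(y\mid x)-\tau\big)=\omega(x,y)\,(y-q(x)),\qquad C_1c_1/b_0\le\omega(x,y)\le C_2c_2.
\end{equation}
Consequently, on any uniformly bounded set of functions $f$, the excess pinball risk satisfies
\begin{equation}\label{eq:growth}
c\|f-q\|_2^2\le\Lo(f):=\E\int_{q(X)}^{f(X)}\big(F(y\mid X)-\tau\big)dy\le C\|f-q\|_2^2.
\end{equation}

Let $\mathcal P$ be the set of laws satisfying both assumptions. We study
\[
\M_R=\inf\ \sup_{P\in\mathcal P}\E\|\widehat q-q\|_2^2,
\]
where the infimum is over $\eps$-locally private protocols with at most $R$ rounds and estimators based on their transcripts. Constants $c,C>0$ may change from line to line. They depend only on $p,s,Q,\tau,C_1,C_2,c_1,c_2$, which are treated as known.

\section{Private quantile regression with limited interaction}
All our estimators use the following variant of the random-sign frequency oracle of \citet{bassily15}. We call one application of it a \emph{sketch of $v$}. Every sketch uses new users, so each user sends at most one bit and \eqref{eq:ldp} holds.

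\begin{lemma}\label{lem:sketch}
Let $v$ be a public map from records to vectors of any finite length, with $|v(z)|_1\le\Lambda$ for all $z$. From one $\eps$-private bit of each of $m$ users, the server can compute in one round an unbiased estimate $\widehat\mu$ of $\mu=\E v(Z)$ such that, for every fixed vector $a$ and every $t>0$,
\[
\Pro\big(|a^\top(\widehat\mu-\mu)|>t|a|_2\big)\le2\exp(-c\,m\eps^2t^2/\Lambda^2).
\]
\end{lemma}

\subsection{Logarithmically Many Rounds}
Algorithm \ref{alg:gd} is a private form of projected functional gradient descent. From \citet{zhan26}, who builds on \citet{zhang22}, we take two devices. The pinball subgradient is represented in the Lebesgue inner product, which avoids estimating a Gram matrix. The iterates are then projected onto a uniformly bounded convex set, so that \eqref{eq:curv} always applies. We add private gradients and geometrically growing batches.

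Let $B'$ be a constant that bounds $\|\Pi_Jq\|_\infty$ for all $J$ and $q\in\A$. Put
\[
\mathcal K=\{g\in V_J:\|g\|_\infty\le B'\},\qquad \gamma=\frac1{C_2c_2},\qquad \varrho=1-\frac{\gamma C_1c_1}{B+B'}.
\]

\begin{algorithm}[H]
\caption{Private projected gradient descent}\label{alg:gd}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $f_0=0$, $J=\lceil N^{1/(2s+2)}\rceil$, $T=\lceil\log N/(2\log(1/\varrho))\rceil$.
\FOR{$t=1,\dots,T$}
\STATE \textbf{Sketch:} With $m_t=\lfloor n(1-\varrho)\varrho^{T-t}\rfloor$ users, obtain $\widehat\mu$ for
\[
v(x,y)=\big(\psi_{J,j}(x_k)\,(\tau-\I(y\le f_{t-1}(x)))\big)_{k,j}.
\]
\STATE \textbf{Gradient:} Set $G_{t,k}=\sum_j\widehat\mu_{k,j}\psi_{J,j}(x_k)$ and $G_t=\sum_kG_{t,k}-(p-1)\int G_{t,1}$.
\STATE \textbf{Projection:} Let $f_t$ be the $L_2$ projection of $f_{t-1}+\gamma G_t$ onto $\mathcal K$.
\ENDFOR
\RETURN $\widehat q=f_T$.
\end{algorithmic}
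\end{algorithm}

\begin{theorem}\label{thm:many}
Algorithm \ref{alg:gd} uses $O(\log N)$ rounds and has risk $O(N^{-\frac{2s}{2s+2}})$ uniformly over $\mathcal P$. Conversely, $\M_R\ge cN^{-\frac{2s}{2s+2}}$ for every $R$.
\end{theorem}

\subsection{Fewer Rounds}
The next two theorems are our main results.

\begin{theorem}\label{thm:lower}
There is a constant $\kappa\in(0,1)$ such that, for every $R\ge1$,
\[
\M_R\ge c\,\kappa^{2R}\,N^{-\frac{2s}{2s+p}}.
\]
This holds even if $X$ is known to be uniform.
\end{theorem}

\begin{theorem}\label{thm:upper}
For every $R\ge1$ there is a constant $C_R$ such that
\[
\M_R\le C_R\,N^{-\frac{2s}{2s+p}+\frac{C}{\sqrt R}}.
\]
\end{theorem}

For Theorem \ref{thm:upper}, we store the pinball risk near the current estimate in a collection of tensors of order $p$. An additive correction tests these tensors only against product sets. It therefore suffices to learn their leading singular subspaces, which a constant number of noisy power iterations can do.

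Since $\M_R$ is nonincreasing in $R$, the three theorems give the following.

\begin{corollary}
If $N\to\infty$, $R\to\infty$ and $R=o(\log N)$, then $\M_R=N^{-\frac{2s}{2s+p}+o(1)}$. If $p\ge3$, the number of rounds needed to attain the optimal rate $N^{-\frac{2s}{2s+2}}$ is $\Theta(\log N)$.
\end{corollary}

\begin{remark}
The exponent $2s/(2s+p)$ is that of non-private regression with no additive structure. With few rounds, what additivity gains is exactly what privacy costs.
\end{remark}

\subsection{One Round}
\begin{theorem}\label{thm:one}
We have
\[
c\,N^{-\frac{2s}{2s+1+p\bar s}}\le\M_1\le C\Big(\frac{\log^3N}{N}\Big)^{\frac{2s}{2s+1+p\bar s}}.
\]
\end{theorem}

\begin{remark}
Without interaction, smoothness does not remove the curse either, since the exponent stays below $2/(p+2)$ as $s\to\infty$. For $s=2$ and $p=10$, the exponents in the three regimes are $4/25$, $2/7$ and $2/3$.
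\end{remark}

\section{Comparison with mean regression}
The need for interaction is not caused by additivity or by the unknown design. For the squared loss, one round gives the univariate rate.

\begin{theorem}\label{thm:mean}
Suppose Assumption \ref{ass:X} holds, $|Y|\le B$, and $q(x)=\E(Y\mid X=x)$ belongs to $\A$ with $s>1/2$. Then a one-round $\eps$-locally private estimator satisfies $\E\|\widehat q-q\|_2^2\le CN^{-\frac{2s}{2s+2}}$.
\end{theorem}

\section{Conclusion}
The dimensionality reduction principle holds for locally private quantile regression, but for $p\ge3$ it takes $\Theta(\log N)$ rounds. We have found the minimax exponent for one round and for every diverging sublogarithmic number of rounds. For a fixed $R\ge2$, our bounds determine it only to within $O(R^{-1/2})$. The estimators for few rounds use exhaustive search, and efficient versions would be useful. Finally, our hard conditional densities oscillate at fine scales, so smoothness assumptions on the noise may reduce the number of rounds.

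\section{Proofs}
In the upper bounds we assume that $N$ is large, since otherwise the zero estimator suffices.

\subsection{Proof of Lemma \ref{lem:sketch}}
User $i$ receives a public vector $\xi_i$ of independent uniform signs. The user sends $M_i\in\{\pm1\}$ with conditional mean $\tanh(\eps/2)\,\xi_i^\top v(Z_i)/\Lambda$. The likelihood ratio between two records is at most $(1+\tanh(\eps/2))/(1-\tanh(\eps/2))=e^\eps$. Put
\[
\widehat\mu=\frac{\Lambda}{m\tanh(\eps/2)}\sum_{i=1}^mM_i\xi_i.
\]
This is unbiased because $\E\xi_i\xi_i^\top$ is the identity. Since $|M_ia^\top\xi_i|=|a^\top\xi_i|$, the variables $M_ia^\top\xi_i$ have sub-Gaussian norm at most $C|a|_2$. They are independent, so the claim follows by centering and Hoeffding's inequality for sub-Gaussian sums. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:many}}
{\sc Upper bound.} Let $q_J=\Pi_Jq\in\mathcal K$ and $\omega(x)=\omega(x,f_{t-1}(x))$. By \eqref{eq:proj}, \eqref{eq:curv} and Lemma \ref{lem:sketch} with $\Lambda=C\sqrt J$,
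\[
G_t=-\Pi_J[\omega\,(f_{t-1}-q)]+\zeta_t,\qquad\E\|\zeta_t\|_2^2\le\frac{CJ^2}{m_t\eps^2}.
\]
Since $f_{t-1}-q_J\in V_J$,
\[
f_{t-1}+\gamma G_t-q_J=\Pi_J\big[(1-\gamma\omega)(f_{t-1}-q_J)+\gamma\omega(q-q_J)\big]+\gamma\zeta_t.
\]
Here $0\le1-\gamma\omega\le\varrho$, and the projection onto $\mathcal K$ does not increase the distance to $q_J$. Hence $e_t=(\E\|f_t-q_J\|_2^2)^{1/2}$ satisfies
\[
e_t\le\varrho e_{t-1}+CJ^{-s}+CJ(m_t\eps^2)^{-1/2}.
\]
We have $\sum_tm_t\le n$ and $\varrho^T\le N^{-1/2}\le\varrho^{T-1}$. The last inequality gives $m_t\ge n(1-\varrho)\varrho^{T-t}/2$ for large $N$. Therefore
\[
e_T\le B'\varrho^T+CJ^{-s}+CJN^{-1/2}\sum_{t\le T}\varrho^{(T-t)/2}\le CN^{-\frac{s}{2s+2}},
\]
and \eqref{eq:approx} completes the upper bound.

\medskip
{\sc Tools for the lower bounds.} The next three facts are used in all our lower bounds. We condition on the public randomness and on any randomness of the estimator. Write $P[h]=\int h\,dP$.

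First, fix a record $z_0$ and define
\[
L_{t,i}(z)=\prod_{u\le t}\frac{\mathsf K_{u,i}(m_{u,i}\mid z,\pi_{u-1})}{\mathsf K_{u,i}(m_{u,i}\mid z_0,\pi_{u-1})}\in[e^{-\eps},e^\eps].
\]
Under $P$, the transcript $\pi_t$ has density $\prod_iP[L_{t,i}]$ with respect to its law when all records equal $z_0$. By Bayes' rule, the records are independent given $\pi_t$, with laws $L_{t,i}\,dP/P[L_{t,i}]$.

Second, fix $b\in(c_1,\min\{c_2,\tau,1-\tau\})$, and let $F_0(y)$ be $\tau+by$ clipped to $[0,1]$. Choose $c_0\in(0,1)$ so that $b(1\pm c_0)\in[c_1,c_2]$ and $b(1+2c_0)\le\min\{\tau,1-\tau\}$. Our hard laws have uniform $X$ and
\begin{equation}\label{eq:hard}
F(y\mid x)=F_0(y-g(x))-b\,\Theta(x,y),
\end{equation}
where $|g|\le c_0$, and $\Theta(x,\cdot)$ is $c_0$-Lipschitz and vanishes for $|y|\ge1$. The conditional density is $b(1-\partial_y\Theta)$ on an interval containing $[-1-c_0,1+c_0]$, and zero elsewhere. Thus \eqref{eq:hard} belongs to $\mathcal P$ and has quantile function $q$ whenever
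\begin{equation}\label{eq:fixed}
q\in\A,\qquad|q|\le c_0,\qquad q(x)=g(x)+\Theta(x,q(x)).
\end{equation}

Third, fix a smooth nonzero $\varphi_0:\R\to[0,1]$ supported in $(0,1)$. For $\delta=cJ^{-s}$ and $\theta\in[0,1]^J$, put
\[
u_j(x)=\delta\varphi_0(Jx_1-j+1),\qquad u_\theta=\sum_{j=1}^J\theta_ju_j.
\]
The H\"older norm of $u_\theta$ is at most $C\delta J^s$. Suppose the quantile functions are $g+u_\theta$, with $g$ fixed and $\theta$ uniform on $\{0,1\}^J$. Let $d_j$ bound the total variation between transcript laws whose parameters differ only in $\theta_j$. Two-point testing on each strip, which is Assouad's lemma, gives
\begin{equation}\label{eq:assouad}
\E\|\widehat q-q\|_2^2\ge\frac{\delta^2\|\varphi_0\|_2^2}{8J}\sum_{j=1}^J(1-d_j).
\end{equation}

\medskip
{\sc Lower bound.} We use the Fisher information argument of \citet{barnes20}. Take $g=0$ and $\Theta=u_\theta(x)w_0(y)$, where $w_0$ is Lipschitz, equals one on $[-1/2,1/2]$, and vanishes outside $(-1,1)$. If the constant in $\delta$ is small, \eqref{eq:fixed} holds with $q=u_\theta$ for all $\theta\in[0,1]^J$. Call the resulting law $P_\theta$.

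Let $S(Z)$ be the score of one record with respect to $\theta_j$. It is bounded and centered, and $\E|S(Z)|\le C\delta/J$. The score of the transcript is $\sum_iS_i$, where
\[
S_i=\E[S(Z_i)\mid\pi_R]=\frac{P_\theta[(L_{R,i}-1)S]}{P_\theta[L_{R,i}]},\qquad|S_i|\le\frac{C\eps\delta}J.
\]
Conditional independence gives $\E S_iS_{i'}=\E S(Z_i)S(Z_{i'})=0$ for $i\ne i'$. The Fisher information for $\theta_j$ is therefore at most $CN\delta^2/J^2$. Integrating its square root over $\theta_j\in[0,1]$ shows that we may take $d_j=C\sqrt N\delta/J$. This is at most $1/2$ for $J=\lceil N^{1/(2s+2)}\rceil$ and a small constant in $\delta$. Now apply \eqref{eq:assouad}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
We build $R+1$ layers, each hidden by the preceding one. Hiding one parameter behind another goes back to \citet{kasivis11}, and revealing one layer per round to \citet{nemirovski94}. Here the layers must also produce an exactly additive quantile function, and a density whose bounds do not depend on $R$.

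\medskip
{\sc Construction.} Fix three functions on $\R$:
\begin{itemize}
\item $\varphi$ is smooth, takes values in $[0,1]$, equals one on $[0,1]$, and vanishes outside $(-1/2,3/2)$;
\item $w$ is $1$-periodic, equals $1$ on $[-1/8,1/8]$ and $-1$ on $[3/8,5/8]$, and is linear in between;
\item $\chi$ equals one on $[-1,2p+1]$, vanishes outside $[-2,2p+2]$, and is linear in between.
\end{itemize}
Both $w$ and $w'$ have mean zero over a period. Let $\kappa=c_0/(64p)$ and $J=\lceil N^{1/(2s+p)}\rceil$. For $r\ge0$ put $a_r=c_*\kappa^rJ^{-s}$, where $c_*$ is a small constant.

Let $U_r=(U_{r,k,j})_{k,j}$, $r\le R$, be independent arrays of independent uniform variables on $[0,1]$. Let $U_{R+1}$ be an independent uniform bit in $\{0,1\}$. Define
\[
g_r(x)=a_r\sum_{k=1}^p\sum_{j=0}^JU_{r,k,j}\,\varphi(Jx_k-j)\quad(r\le R),\qquad g_{R+1}(x)=a_{R+1}U_{R+1}.
\]
Then $0\le g_r\le2pa_r$. Put $f_r=g_1+\dots+g_r$ and $f_0=f_{-1}=0$. For $1\le r,t\le R+1$, set
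\[
H_r(x,y)=w\Big(\frac{y-f_{r-1}(x)}{a_{r-1}}\Big)\,\chi\Big(\frac{y-f_{r-2}(x)}{a_{r-1}}\Big),\qquad\Theta_t=\sum_{r\le t}g_rH_r.
\]
Let $P_t$ be the law \eqref{eq:hard} with $g=0$ and $\Theta=\Theta_t$. It depends only on $U_1,\dots,U_t$.

We check that $P_t\in\mathcal P$ and that its quantile function is $f_t$. By construction,
\begin{equation}\label{eq:flat}
H_r(x,y)=1\quad\text{whenever}\quad|y-f_{r-1}(x)|\le a_{r-1}/8.
\end{equation}
Also $0\le f_l-f_{r-1}\le4pa_r$ for $l\ge r-1$. Hence, if $l>r$ and $y$ is in the support of $H_l(x,\cdot)$, then
\[
|y-f_{r-1}(x)|\le(2p+2)a_{l-1}+4pa_r\le7p\kappa a_{r-1}<a_{r-1}/8.
\]
By \eqref{eq:flat}, at almost every $y$ at most one of the derivatives $\partial_yH_r$ is nonzero. Since $|\partial_yH_r|\le9/a_{r-1}$, we get $|\partial_y\Theta_t|\le18p\kappa\le c_0$. For $r\le t$, \eqref{eq:flat} also gives $H_r(x,f_t(x))=1$, so $\Theta_t(x,f_t(x))=f_t(x)$. Finally, the components of $f_t$ have H\"older norm at most $CJ^s\sum_ra_r\le Cc_*$, and $\Theta_t$ vanishes for $|y|\ge Cc_*$. Thus \eqref{eq:fixed} holds for a small $c_*$ that does not depend on $R$.

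\medskip
{\sc Each layer hides the next.}
\begin{lemma}\label{lem:hide}
Let $2\le r\le R+1$. Fix $U_1,\dots,U_{r-2}$ and bounded functions $h(x,y)$ and $u(x)$. Then
\[
\E_{U_{r-1}}\Big(\iint h\,u\,\partial_yH_r\,dy\,dx\Big)^2\le CJ^{-p}\|h\|_\infty^2\|u\|_2^2.
\]
\end{lemma}
\begin{proof}
Let $T(x)=\int h(x,y)\partial_yH_r(x,y)dy$. Then $|T(x)|\le9(2p+4)\|h\|_\infty$. The variable $T(x)$ depends on $U_{r-1}$ only through the phase $g_{r-1}(x)/a_{r-1}$ modulo one. Its average over a uniform phase is zero, because $w$ and $w'$ have mean zero and the factor $\chi$ does not involve $U_{r-1}$.

Suppose $|x_k-x_k'|>2/J$ for some $k$, and let $j=\lfloor Jx_k\rfloor$. The variable $U_{r-1,k,j}$ has coefficient one in the phase at $x$, and coefficient zero in the phase at $x'$. Integrating over this variable first gives $\E T(x)T(x')=0$. Therefore
\[
\E\Big(\int uT\Big)^2\le C\|h\|_\infty^2\iint|u(x)u(x')|\,\I\big(\max_k|x_k-x_k'|\le2/J\big)\,dx\,dx'\le C(4/J)^p\|h\|_\infty^2\|u\|_2^2.\qedhere
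\]
\end{proof}

{\sc One message.} Fix $t$, $i$ and $\pi_{t-1}$, and write $L=L_{t-1,i}$. Let $\nu$ be the law of the next message of user $i$ when the record is $z_0$. Let $k_m(z)$ be the likelihood ratio of message $m$ between $z$ and $z_0$. It equals $L_{t,i}(z)/L(z)$, so $k_m\ge e^{-2}$ and $|k_m-1|\le7\eps$. Under $P$ and given $\pi_{t-1}$, the messages of round $t$ are independent, and that of user $i$ has $\nu$-density
\[
\lambda_P(m)=1+\frac{P[L(k_m-1)]}{P[L]}\ge e^{-2}.
\]
Since $P[L]\ge e^{-1}$, any two laws $P,P'$ satisfy
\[
|\lambda_P(m)-\lambda_{P'}(m)|\le e\,|(P-P')[L(k_m-1)]|+7e\eps\,|(P-P')[L]|.
\]
Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence yields
\begin{equation}\label{eq:kl}
\KL(\lambda_P\|\lambda_{P'})\le C\int\big((P-P')[L(k_m-1)]\big)^2d\nu(m)+C\eps^2\big((P-P')[L]\big)^2.
\end{equation}
The functions $L,k_m$ and the measure $\nu$ are determined by $\pi_{t-1}$.

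\medskip
{\sc All rounds.} Consider two joint laws of $U=(U_1,\dots,U_{R+1})$ and $\pi_R$, with the same marginal law of $U$. Under the true law $\Pro$, all messages are drawn from the densities $\lambda_{P_{R+1}}$. Under the auxiliary law $\mathbb Q$, the messages of round $t$ are drawn from $\lambda_{P_t}$.

The signed measure $P_t-P_{R+1}$ has density $b\sum_{r>t}g_r\partial_yH_r$. Under $\mathbb Q$, for every $r>t$, the array $U_{r-1}$ is independent of $\pi_{t-1}$ and all the other $U_l$ jointly. So if $h$ is determined by $\pi_{t-1}$, Lemma \ref{lem:hide} with $u=g_r$ and Minkowski's inequality give
\[
\E_{\mathbb Q}\Big[\big((P_t-P_{R+1})[h]\big)^2\,\Big|\,\pi_{t-1}\Big]\le CJ^{-p}\|h\|_\infty^2\Big(\sum_{r>t}a_r\Big)^2.
\]
By \eqref{eq:kl} and the chain rule,
\[
\KL(\mathbb Q\|\Pro)\le Cn\eps^2J^{-p}\sum_{t=1}^Ra_{t+1}^2\le Cc_*^2NJ^{-2s-p}\le\frac18
\]
for small $c_*$. By Pinsker's inequality, the total variation between the two laws is at most $1/4$.

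Under $\mathbb Q$, the bit $U_{R+1}$ is independent of $(\widehat q,f_R)$. The two possible values of $f_{R+1}$ are at distance $a_{R+1}$. Hence the event $\|\widehat q-f_{R+1}\|_2\ge a_{R+1}/2$ has $\mathbb Q$-probability at least $1/2$, and $\Pro$-probability at least $1/4$. We conclude that
\[
\M_R\ge a_{R+1}^2/16\ge c\,\kappa^{2R}N^{-\frac{2s}{2s+p}}.\tag*{$\Box$}
\]

\subsection{Proof of Theorem \ref{thm:upper}}
We first prove a private counterpart of the weak regularity lemma of \citet{frieze99}, who used such approximations for dense constraint satisfaction. The proof adapts the noisy power method \citep{hardt14} to the supremum norm, which governs the cost of privacy. For functions on $[D]^l$, where $[D]=\{1,\dots,D\}$, inner products and $\|\cdot\|_2$ refer to the uniform probability measure.

\begin{lemma}\label{lem:reg}
For each integer $a\ge1$ there is $\theta_0(a,p)>0$ with the following property. Let $0<\theta\le\theta_0$, $D\le\theta^{-a}$ and $\Lambda\ge1$. Let $I(z)\in[D]^p$ and $W(z)\in[-\Lambda,\Lambda]$ be public maps such that
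\[
A(i)=D^p\,\E[W(Z)\,\I(I(Z)=i)]\quad\text{satisfies}\quad\|A\|_\infty\le1.
\]
Using $2a+7$ rounds and at most $\Lambda^2D^p\theta^{-27p}\eps^{-2}$ users, the server can compute a multilinear form $\widehat A$ such that, with probability at least $1-e^{-1/\theta}$,
\[
\big|\widehat A(u_1,\dots,u_p)-\inner{A}{u_1\otimes\dots\otimes u_p}\big|\le(4p+1)\theta\quad\text{whenever all }\|u_k\|_2\le1.
\]
\end{lemma}

\begin{proof}
Put $\nu=\theta^{8p+1}$ and $\sigma=\nu D^{-p/2}$. Each sketch below uses $m_0=\lceil\Lambda^2/(\eps\theta\sigma)^2\rceil$ users. If its map satisfies $|v|_1\le\Lambda\Lambda'$, then for any fixed vector $h$, conditionally on the past,
\begin{equation}\label{eq:good}
|h^\top(\widehat\mu-\mu)|\le\sigma\Lambda'|h|_2
\end{equation}
except with probability $2e^{-c/\theta^2}$. We use \eqref{eq:good} a number of times that is polynomial in $1/\theta$, and work on the event that it always holds.

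Fix a coordinate $k$ and let $D'=D^{p-1}$. Regard $A$ as the kernel of an operator from $L_2([D]^{p-1})$ to $L_2([D])$, whose output variable is the $k$th index. The operator $\Sigma=AA^*$ has trace at most one, and
\begin{equation}\label{eq:flatten}
\|\Sigma x\|_\infty\le\|A^*x\|_2.
\end{equation}
Fix an orthonormal eigenbasis of $\Sigma$. Let $E$ be the projection onto the eigenvectors with eigenvalue at least $\theta^6$. Its rank is at most $\theta^{-6}$.

\medskip
{\sc Step 1: multiplying by $\Sigma$ in two rounds.} Let $e$ be a function on $[D]$ with $\|e\|_\infty\le1$. Sketch the vector $(We(I_k)\I(I_{-k}=j))_j$ and multiply the result by $D'$. This gives $y=A^*e+\zeta_1$. Applying \eqref{eq:good} to the coordinate vectors and to the rows of $A$, we get
\[
\|\zeta_1\|_\infty\le\sigma D',\qquad\|A\zeta_1\|_\infty\le\sigma\sqrt{D'}=\nu/\sqrt D.
\]
Next sketch $(Wy(I_{-k})\I(I_k=i))_i$ and multiply by $D$. This gives $Ay+\zeta_2$. Here $\Lambda'=\|y\|_\infty\le1+\sigma D'$. Since $p\ge2$, we have $\sigma D\Lambda'\le\nu+\nu^2\le2\nu$. Thus \eqref{eq:good} gives $\|\zeta_2\|_\infty\le2\nu$, and $|\inner{\phi}{\zeta_2}|\le2\nu/\sqrt D$ for every $\phi$ in the eigenbasis. The server has obtained $\Sigma e+G_e$, where $G_e=A\zeta_1+\zeta_2$ satisfies
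\begin{equation}\label{eq:noise}
\|G_e\|_\infty\le3\nu,\qquad\|EG_e\|_2\le3\nu\theta^{-3}/\sqrt D.
\end{equation}

{\sc Step 2: the initial subspace.} Let $S_0$ be the span of $b_1=\lceil\theta^{-7}\rceil$ independent uniform sign functions $\xi_l$ on $[D]$. The vectors $\sqrt D\,E\xi_l$ are independent, centered and isotropic in the range of $E$, with sub-Gaussian norm bounded by an absolute constant. A $b_1\times r$ matrix with such rows has least singular value at least $\sqrt{b_1}-C(\sqrt r+t)$ with probability at least $1-2e^{-t^2}$ \citep[Theorem 4.6.1]{vershynin18}. Since $r\le\theta^{-6}$, this value is at least $\sqrt{b_1}/2$ except with probability $2e^{-cb_1}$.

On this event, every $y$ in the range of $E$ equals $E\sum_lz_l\xi_l$ for some $z$ with $|z|_2\le2\sqrt{D/b_1}\,\|y\|_2$. As $|z|_1\le\sqrt{b_1}|z|_2$,
\begin{equation}\label{eq:lift}
\text{there is }x\in S_0\text{ with }Ex=y\text{ and }\|x\|_\infty\le2\sqrt D\,\|y\|_2.
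\end{equation}

{\sc Step 3: iteration.} By Auerbach's lemma, every subspace $S$ of functions on $[D]$ has a basis of functions with supremum norm one in which each coefficient of any $x\in S$ is at most $\|x\|_\infty$ in absolute value. Given $S_t$, apply Step 1 in parallel to all elements $e$ of such a basis, and set
\[
S_{t+1}=S_0+\operatorname{span}\{\Sigma e+G_e\}.
\]
Do this $T=a+3$ times. For small $\theta$, all the dimensions are at most $(T+1)b_1\le b_2:=\theta^{-8}/9$.

Let $\phi$ be a unit eigenvector with eigenvalue $\lambda\ge\theta^2$. By \eqref{eq:flatten}, $\|\phi\|_\infty\le\lambda^{-1/2}\le1/\theta$. We construct $x_t\in S_t$ with $Ex_t=\phi$ and track $d_t=\|x_t-\phi\|_\infty$. By \eqref{eq:lift}, we can start with $d_0\le2\sqrt D+1/\theta$.

Expanding $x_t$ in the chosen basis shows that $\Sigma x_t+G\in S_{t+1}$, where $G$ is the corresponding combination of the $G_e$. By \eqref{eq:lift}, choose $x'\in S_0$ with $Ex'=EG$. Then \eqref{eq:noise} and $\nu\le\theta^{15}$ give
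\[
\|G-x'\|_\infty\le(3+6\theta^{-3})\nu b_2\|x_t\|_\infty\le\theta^4(d_t+1/\theta).
\]
Put $x_{t+1}=(\Sigma x_t+G-x')/\lambda$, so that $x_{t+1}\in S_{t+1}$ and $Ex_{t+1}=\phi$. Since $E(x_t-\phi)=0$, \eqref{eq:flatten} gives $\|\Sigma(x_t-\phi)\|_\infty\le\theta^3d_t$. Hence
\[
d_{t+1}\le\theta d_t+\theta^2(d_t+1/\theta)\le2\theta d_t+\theta.
\]
Because $D\le\theta^{-a}$, we obtain $d_T\le(2\theta)^Td_0+2\theta\le3\theta$ for small $\theta$.

Let $P_k$ be the orthogonal projection onto $S_T$. Split the singular value decomposition of $A$ at $\theta$, and bound the large part in Hilbert--Schmidt norm. This gives
\begin{equation}\label{eq:op}
\|A-P_kA\|_{\rm op}\le\theta+\Big(\sum_{\lambda\ge\theta^2}\lambda\,(3\theta)^2\Big)^{1/2}\le4\theta.
\end{equation}

{\sc Step 4: the core tensor.} Run the preceding steps for all $k$ in parallel, and take an Auerbach basis of each final subspace. In one more round, sketch the scalar $W\prod_ke_k(I_k)$ for each tuple of basis elements. This estimates $\inner{A}{e_1\otimes\dots\otimes e_p}$ to within $\sigma$.

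Define $\widehat A(u_1,\dots,u_p)$ by expanding $\inner{A}{P_1u_1\otimes\dots\otimes P_pu_p}$ in these bases and substituting the estimates. Since $\|P_ku_k\|_\infty\le\sqrt D$, the substitution costs at most $(b_2\sqrt D)^p\sigma=b_2^p\nu\le\theta$. Replacing each $P_ku_k$ by $u_k$ in turn costs at most $4p\theta$ in total, by \eqref{eq:op}.

There are $2T+1=2a+7$ rounds and at most $2pTb_2+b_2^p\le\theta^{-8p}$ sketches. The number of users is thus at most $2\Lambda^2D^p\theta^{-24p-4}\eps^{-2}\le\Lambda^2D^p\theta^{-27p}\eps^{-2}$. A union bound gives the stated probability.
\end{proof}

We now prove the theorem. Fix an integer $a\ge4$, let $N$ be large depending on $a$, and put
\[
J=\lceil N^{\frac1{2s+p}}\rceil,\quad K=\lceil N^{1/a}\rceil,\quad\eta=1/K,\quad D=JK,\quad\theta=\eta^{p+2},\quad\beta=1+p+27p(p+2).
\]
Then $D\le N\le\theta^{-a}$. A \emph{stage} starts from a known $f\in V_J$ and a number $\Delta$ such that
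\[
\|f-q\|_\infty\le\Delta,\qquad K^\beta J^{-s}\le\Delta\le B.
\]
We show that it can produce $f'\in V_J$ with $\|f'-q\|_\infty\le C\eta\Delta$.

\medskip
{\sc Discretization.} Let $h=(q-f)/\Delta$. Let $\mathcal G$ be the set of functions $\sum_kg_k(x_k)$ in which each $g_k$ is constant on $D$ equal bins and takes values in $\Gamma=\eta\mathbb Z\cap[-2,2]$.

By \eqref{eq:approx}, $h$ is uniformly within $C\eta$ of $(\Pi_Jq-f)/\Delta\in V_J$, and the latter is bounded by two. The oscillation of an additive function is the sum of the oscillations of its components. After shifting constants between them, each component is therefore bounded by two as well. A bounded polynomial of fixed degree on an interval of length $1/J$ varies by at most $C\eta$ on each subinterval of length $1/D$. Hence
\begin{equation}\label{eq:gstar}
\|g^*-h\|_\infty\le C\eta\quad\text{for some }g^*\in\mathcal G.
\end{equation}

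{\sc An accurate correction in $L_2$.} Let $I(Z)$ be the cube of side $1/D$ containing $X$. For $t\in\eta\mathbb Z\cap[-2p,2p]$, put
\[
W_t(Z)=\frac{\rho_\tau(Y-f(X)-\Delta t)-\rho_\tau(Y-f(X))}{C_0\Delta^2}.
\]
The numerator is at most $2p\Delta$ in absolute value. Its conditional mean given $X=x$ is $\int_0^{\Delta t}(F(f(x)+y\mid x)-\tau)dy$, which is at most $C\Delta^2$ in absolute value. For a large constant $C_0$, Lemma \ref{lem:reg} thus applies to each $W_t$ with $\Lambda=B/\Delta$. Apply it to all of them in parallel, and call the tensors $A_t$. For $g\in\mathcal G$,
\[
\frac{\Lo(f+\Delta g)-\Lo(f)}{C_0\Delta^2}=\sum_{(t_1,\dots,t_p)\in\Gamma^p}\big\langle A_{t_1+\dots+t_p},\ \I(g_1=t_1)\otimes\dots\otimes\I(g_p=t_p)\big\rangle.
\]
The server can therefore evaluate the left side, for all $g\in\mathcal G$ simultaneously, to within $|\Gamma|^p(4p+1)\theta\le C\eta^2$. Let $\widehat g$ minimize the estimate. By \eqref{eq:growth} and \eqref{eq:gstar},
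\[
c\Delta^2\|\widehat g-h\|_2^2\le\Lo(f+\Delta\widehat g)\le\Lo(f+\Delta g^*)+C\eta^2\Delta^2\le C\eta^2\Delta^2.
\]

{\sc From $L_2$ to $L_\infty$.} One round of backfitting \citep{hastie90} now suffices. Write $e=h-\widehat g=e_0+\sum_ke_k(x_k)$, where $e_0$ is a constant and $\int e_k=0$. By orthogonality, $|e_0|\le C\eta$ and $\|e_k\|_2\le C\eta$. Since $e_k=\int e\,dx_{-k}-e_0$, we have $\|e_k\|_\infty\le4p+2$. By \eqref{eq:gstar}, $e_k$ varies by at most $C\eta$ on each of the $D$ bins. Let $e_{k,i}$ be its value at the center of bin $i$.

For $t\in\eta\mathbb Z$ with $|t|\le4p+2$, define
\[
\Phi_{k,i}(t)=\frac D\Delta\,\E\Big[\I(X^{(k)}\in\text{bin }i)\big(\I(Y\le f(X)+\Delta\widehat g(X)+\Delta t)-\tau\big)\Big],
\]
where $X^{(k)}$ is the $k$th covariate. By \eqref{eq:curv}, this is the average of $\omega\cdot(t-e)$ over the strip $\{x_k\in\text{bin }i\}$, with $c\le\omega\le C$. The average of $|e-e_{k,i}|$ over that strip is at most $C\eta+|e_0|+\sum_{l\ne k}\|e_l\|_2\le C\eta$. Consequently
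\begin{equation}\label{eq:back}
|\Phi_{k,i}(t)-\bar\omega\,(t-e_{k,i})|\le C\eta\quad\text{for some }\bar\omega=\bar\omega_{k,i,t}\in[c,C].
\end{equation}

For each $(k,t)$, one sketch with $\lceil\Lambda^2D^2K^4\eps^{-2}\rceil$ users estimates all the $\Phi_{k,i}(t)$ to within $\eta$, except with probability $2De^{-cK^2}$. Let $\widehat e_{k,i}$ be the value of $t$ whose estimate is smallest in absolute value. Comparing it with the grid point nearest to $e_{k,i}$, \eqref{eq:back} gives $|\widehat e_{k,i}-e_{k,i}|\le C\eta$. The additive step function $\widehat e$ with these values satisfies $\|\widehat e-e\|_\infty\le C\eta$. By \eqref{eq:approx},
\[
f'=\Pi_J(f+\Delta\widehat g+\Delta\widehat e)\quad\text{satisfies}\quad\|f'-q\|_\infty\le C\eta\Delta+CJ^{-s}\le C\eta\Delta\le K^{-1/2}\Delta.
\]

{\sc Counting rounds and users.} A stage takes $2a+8$ rounds and fails with probability at most $e^{-K}$. Its number of users is at most
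\[
CK\Lambda^2D^p\theta^{-27p}\eps^{-2}\le CK^\beta J^p\Delta^{-2}\eps^{-2}\le CK^{-\beta}J^{2s+p}\eps^{-2}\le CK^{-\beta}n.
\]
Start with $f=0$ and $\Delta=B$. Divide $\Delta$ by $\sqrt K$ after each stage, and stop once $\Delta<K^\beta J^{-s}$. Since $K^{-a/2}\le N^{-1/2}\le CJ^{-s}$, there are at most $a$ stages. In total we use at most $n$ users and $a(2a+8)\le4a^2$ rounds. Privacy and these counts hold whether or not a stage fails. Clipping the output to $[-B,B]$ gives risk at most
\[
K^{2\beta}J^{-2s}+4B^2ae^{-K}\le CN^{-\frac{2s}{2s+p}+\frac{2\beta}a}.
\]
For $R\ge64$, take $a=\lfloor\sqrt R/2\rfloor$, so that $2\beta/a\le8\beta/\sqrt R$. For $R<64$, we have $8\beta/\sqrt R\ge1$ and the bound is trivial. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:one}}
{\sc Lower bound.} Let $J=\lceil N^{1/(2s+1+p\bar s)}\rceil$, and let $\delta=cJ^{-s}$ with a small constant. We use \eqref{eq:hard} with a random additive $g$ and $\Theta=u_\theta(x)H(x,y)$. The function $H$ is determined by $g$ and equals one when $|y-g(x)|\le\delta$, so the quantile function is $g+u_\theta$. We arrange that, for all fixed bounded $h$ and $u$,
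\begin{equation}\label{eq:hide1}
\E_g\Big(\iint h\,u\,\partial_yH\,dy\,dx\Big)^2\le CJ^{-p\bar s}\|h\|_\infty^2\|u\|_2^2.
\end{equation}

If $s<1$, take $g=g_1$, $H=H_2$ and $\delta=a_2$ from Section \ref{sec:lower}, with the present $J$. Then $|\partial_y\Theta|\le9\kappa\le c_0$, and \eqref{eq:hide1} is Lemma \ref{lem:hide}.

If $s\ge1$, take $g(x)=\alpha_0+\alpha^\top x$ with $(\alpha_0,\alpha)$ uniform on $[0,c']^{p+1}$. The constant $c'$ is chosen so that $|g|\le c_0/2$ and the components of $g$ lie in $\mathcal H(s,Q/2)$. Fix a smooth $w_1$ supported in $(-1,1)$ and equal to one on $[-1/8,1/8]$, whose moments of orders $0,\dots,p$ vanish. Put
\[
H(x,y)=w_1\Big(\frac{y-g(x)}\ell\Big),\qquad\ell=\delta\max\{8,\|w_1'\|_\infty/c_0\}.
\]
For a small constant in $\delta$, we have $\ell\le J^{-s}/2$, and the conditions on \eqref{eq:hard} and \eqref{eq:fixed} hold.

To check \eqref{eq:hide1}, we use the Fourier slice calculation from ridgelet analysis \citep{candes99}. Let $\Psi=hu$ on $[0,1]^p\times[-1,1]$ and $\Psi=0$ elsewhere. Let $T(\alpha_0,\alpha)=\iint\Psi\,\partial_yH$ for all $(\alpha_0,\alpha)\in\R^{p+1}$. The Fourier transform of $T$ in $\alpha_0$, at frequency $t$, has modulus $|\widehat\Psi(-t\alpha,t)|\,|\widehat{w_1'}(\ell t)|$. The vanishing moments give $|\widehat{w_1'}(t)|^2\le C|t|^p$ for all $t$. Plancherel's identity and the substitution $\xi=-t\alpha$ yield
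\[
\int_{\R^{p+1}}T^2=\iint|\widehat\Psi(\xi,t)|^2\,\frac{|\widehat{w_1'}(\ell t)|^2}{|t|^p}\,d\xi\,dt\le C\ell^p\|\Psi\|_2^2\le CJ^{-ps}\|h\|_\infty^2\|u\|_2^2.
\]
Since $(\alpha_0,\alpha)$ has a bounded density, \eqref{eq:hide1} follows.

In both cases, flipping $\theta_j$ changes the density of a record by $\pm bu_j\partial_yH$. In the first round $L=1$, and $k_m$ does not depend on $g$. By \eqref{eq:kl} and Pinsker's inequality we may take
\[
d_j^2=C\sum_{i=1}^n\int\Big(\iint(k_m-1)\,u_j\,\partial_yH\,dy\,dx\Big)^2d\nu(m),
\]
where $k_m$ and $\nu$ are those of user $i$. Since $\sum_j\|u_j\|_2^2\le\delta^2$, \eqref{eq:hide1} gives
\[
\frac1J\sum_j\E_gd_j^2\le CN\delta^2J^{-1-p\bar s}\le\frac14.
\]
Apply \eqref{eq:assouad} for each $g$ and average over $g$. By Jensen's inequality, $\M_1\ge c\delta^2$.

\medskip
{\sc Upper bound.} We use a standard selection argument.

\begin{lemma}\label{lem:select}
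Let $\Net$ be a set of at most $e^{CJ}$ functions on which $c\|f-q\|_2^2\le\Lo(f)\le C\|f-q\|_2^2$. Suppose some $f^*\in\Net$ has $\|f^*-q\|_2\le C\delta$. Suppose also that $\widehat d(f,g)$ estimates $\Lo(f)-\Lo(g)$ with bias at most $C\delta\|f-g\|_2$ and centered error of sub-Gaussian norm at most $\sigma\|f-g\|_2$. Then a minimizer $\widehat q$ of $\max_{g\in\Net}\widehat d(f,g)$ over $f\in\Net$ satisfies $\E\|\widehat q-q\|_2^2\le C(\delta^2+J\sigma^2)$.
\end{lemma}
\begin{proof}
Let $S=\max_{f\ne g}|\widehat d(f,g)-\Lo(f)+\Lo(g)|/\|f-g\|_2$. The sub-Gaussian maximal inequality gives $\E S^2\le C(\delta^2+J\sigma^2)$. With $r=\|\widehat q-q\|_2$, we have
\begin{align*}
cr^2-C\delta^2-S(r+C\delta)&\le\widehat d(\widehat q,f^*)\le\max_g\widehat d(f^*,g)\\
&\le\sup_{t\ge0}\{C\delta^2-ct^2+S(t+C\delta)\}\le C(\delta^2+S^2).
\end{align*}
Hence $r^2\le C(\delta^2+S^2)$.
\end{proof}

Let $J=\lceil(N/\log^3N)^{1/(2s+1+p\bar s)}\rceil$, $\delta=J^{-s}$ and $D=\lceil J^{\bar s}\rceil$. Partition $[0,1]^p$ into cubes $\Box$ of side $1/D$. Members of $\A$ vary by at most $CD^{-\min\{s,1\}}\le C\delta$ on each cube. Form $\Net$ from a $\delta$-net of $\A$ by replacing each function, on each cube, by its value at the center.

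Place $2^d-1$ equally spaced points from $-B$ to $B$, with spacing at most $\delta$ and $d\le C\log N$. They split $\R$ into $2^d$ intervals, closed on the right, which we take as the leaves of a binary tree, as in private range queries \citep{cormode19}. With all $n$ users, sketch the vector of indicators of $\{X\in\Box,\ Y\in I\}$, indexed by cubes $\Box$ and tree nodes $I$. Here $\Lambda=d+1$.

For $y\in[-B,B]$, let $y_-$ be the largest grid point not exceeding $y$. The set $(-\infty,y_-]$ is a disjoint union of at most $d$ nodes, and the root is $\R$. Hence
\[
\I(X\in\Box)\big(\I(Y\le y_-)-\tau\big)=a_{\Box,y}^\top v(Z),
\]
where $a_{\Box,y}$ is supported on the coordinates of $\Box$ and $|a_{\Box,y}|_2^2\le d+1$. Define
\[
\widehat d(f,g)=\sum_\Box\int_{g(\Box)}^{f(\Box)}a_{\Box,y}^\top\widehat\mu\,dy.
\]
Its bias is at most $C_2c_2\delta\|f-g\|_2$. Its coefficient vector has squared norm at most $(d+1)D^p\|f-g\|_2^2$. Lemma \ref{lem:select} therefore applies with $\sigma^2=CD^p\log^3N/N$. The risk is at most $C(J^{-2s}+J^{1+p\bar s}\log^3N/N)$, which is the claimed bound. \hfill$\Box$

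\subsection{Proof of Theorem \ref{thm:mean}}
Let $J=2^d\asymp N^{1/(2s+2)}$ and $\delta=J^{-s}$. Let $\Net$ be the image under $\Pi_J$ of a $\delta$-net of $\A$. We apply Lemma \ref{lem:select} to $\Lo(f)=\E(f(X)-q(X))^2$, for which
\[
\Lo(f)-\Lo(g)=\E\big[(f-g)(X)\,\big((f+g)(X)-2Y\big)\big].
\]
Let $f,g\in\Net$. Centering all components but the first, write $f-g=\sum_{k,j}\alpha_{k,j}\psi_{J,j}(x_k)$ with $|\alpha|_2=\|f-g\|_2$. Telescoping the univariate projections over $1,2,\dots,2^d$ bins gives
\[
f+g=\sum_{l=0}^d\sum_{k,j}\beta_{l,k,j}\psi_{2^l,j}(x_k),\qquad\sum_{k,j}\beta_{l,k,j}^2\le C2^{-2ls}.
\]
Let $s'=(s+1/2)/2$, so that $1/2<s'<s$. With all users, sketch
\[
v(x,y)=\big(\psi_{J,j}(x_k)\big)_{k,j}\otimes\Big(y,\ \big(2^{-ls'}\psi_{2^l,j}(x_k)\big)_{l,k,j}\Big).
\]
Since $s'>1/2$, we have $|v|_1\le C\sqrt J$. Moreover, $\Lo(f)-\Lo(g)=a^\top\E v(Z)$ for $a=\alpha\otimes(-2,(2^{ls'}\beta_{l,k,j}))$. Since $s'<s$, we have $|a|_2\le C\|f-g\|_2$. So $\widehat d(f,g)=a^\top\widehat\mu$ is unbiased and satisfies Lemma \ref{lem:select} with $\sigma^2=CJ/N$. The risk is at most $C(J^{-2s}+J^2/N)\le CN^{-2s/(2s+2)}$. \hfill$\Box$

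\end{document}
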